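# A Rotation Test for High-Dimensional Elliptical Distributions with Arbitrary Radial Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kurtosis-range test of Wu, Yang, Deng and Guo (2026) is justified for radial laws so concentrated that every marginal is asymptotically normal. We ask whether the range can be calibrated for the rest of the elliptical family. Their procedure cannot be used there: for spherical multivariate $t$ data with $4<\nu<8$ degrees of freedom, it rejects with probability tending to one whenever $p\to\infty$ and $\log p=o(\sqrt n)$. We divide each observation by an estimated radius, cap the fourth powers, and calibrate by random rotations. Suppose that the center is known and the scatter matrix has rank at least $n/\sqrt{\log n}$. With a small random perturbation of the statistic, the size error is $O(n^{-1/2}\log^2n)$, uniformly over all radial laws without an atom at zero and all dimensions. The perturbation can be dropped if the correlations stay away from $\pm1$ and $\log p=o(\sqrt n/\log n)$. For $\log p=o(n)$, over arbitrary rescalings of vectors whose quadratic forms satisfy a moment bound, the test attains the exact detection boundary $\sqrt{192\log p/n}$ for the kurtosis range.

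## 1. Introduction

A random vector in $\mathbb R^p$ is elliptical with center zero if it has the law of $\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and the radius $\xi$ is independent of $U$. The freedom in $\xi$ is the reason for using this model, since it admits heavy-tailed laws such as the multivariate $t$. Writing $\mathcal P$ for this family, we consider i.i.d. observations from $P$ and the problem
$$H_0:P\in\mathcal P\qquad\text{versus}\qquad H_1:P\notin\mathcal P .$$

In fixed dimension there are many tests, including those of Manzotti, Pérez and Quiroz (2002) and Huffer and Park (2007). Soloveychik (2020) removes the radii by means of the estimator of Tyler (1987). These methods estimate the whole scatter matrix and do not apply when $p>n$.

In growing dimension, Tang and Li (2024) treat $p$ of order $n^{1/4}$, and Wang and Lopes (2026) treat $p\asymp n$ with arbitrary covariance. Zhang and Feng (2026) test for dependence between radius and direction after standardizing all $p$ coordinates. Wu, Yang, Deng and Guo (2026), henceforth WYDG, use the range of the marginal sample kurtoses and allow $\log p=o(n^{1/14})$. Like Wang and Lopes, they work under a thin-shell condition, which implies
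$$\mathbb E\xi^2=p,\qquad \operatorname{var}(\xi^2/p)=O(1/p).\tag{1}$$
Under (1) each standardized marginal is asymptotically normal, and every multivariate $t$ law with fixed degrees of freedom is excluded.

This paper asks whether the kurtosis range can test ellipticity when nothing is known about the radius, and how much power this costs. We first show that the WYDG test can have limiting size one outside (1). We then construct a version that is valid for every radial law and, to first order, loses no minimax power.

The calibration is the rotation test, which is exact for Gaussian data (Langsrud, 2005). Randomization under approximate symmetry is studied in general by Canay, Romano and Shaikh (2017). Two difficulties are particular to our problem. First, the radii must be recovered although $\Sigma$ cannot be inverted. We show that $m$ coordinates and a pilot sample of size $2m$ suffice. Second, we want to pass the range of normal approximation, for which the sharp bound for bounded summands requires $\log^3p=o(n)$ (Chernozhukov, Chetverikov, Kato and Koike, 2026). We therefore prove an anti-concentration inequality directly on the orthogonal group. To our knowledge, the result is the first maximum-type test of ellipticity whose size is asymptotically exact with no moment, sparsity or growth condition. It does require a known center and a lower bound on the rank.

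Section 2 constructs the statistic. Section 3 treats size and power, and Section 4 discusses limitations. The proofs are in Appendices A–D.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $r_{jl}$ for the correlations determined by $\Sigma$. For $y\in\mathbb R^n$, put $P_nh(y)=n^{-1}\sum_ih(y_i)$. Positive constants $c,C$ may change from line to line.

## 2. Construction of the test statistic and its Gaussian coupling

We first recall the WYDG procedure. With $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, let
$$\hat\kappa_j=\frac{n^{-1}\sum_iX_{ij}^4}{\hat\Sigma_{jj}^2},\qquad T_n=\sqrt n\big(\max_j\hat\kappa_j-\min_j\hat\kappa_j\big),\qquad \hat h_{ij}=\frac{X_{ij}^4}{\hat\Sigma_{jj}^2}-\frac{2\hat\kappa_jX_{ij}^2}{\hat\Sigma_{jj}} .$$
The mean of $\hat h_{ij}$ over $i$ is $-\hat\kappa_j$. The critical value is a quantile of $\hat a(\max_jG_j-\min_jG_j)$, where $G_j=n^{-1/2}\sum_ie_i(\hat h_{ij}+\hat\kappa_j)$ and the $e_i$ are standard normal. The factor is
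$$\hat a=(\max_j\hat q_j/\operatorname{med}_j\hat q_j)^{-\gamma_{n,p}},\qquad \gamma_{n,p}\in[1/12,1/8].$$
Here $\hat q_j$ is the sample variance over $i$ of $\hat h_{ij}-p^{-1}\sum_k\hat h_{ik}$, divided by $\hat\omega_j=24(1-2p^{-1}\sum_k\hat r_{jk}^4+p^{-2}\sum_{k,l}\hat r_{kl}^4)$, and the $\hat r_{jk}$ are the correlations of $\hat\Sigma$.

**Proposition 2.1.** *Let the data be multivariate $t$ with identity covariance and fixed degrees of freedom $\nu>4$, $\nu\ne8$. Suppose that $n,p\to\infty$, $\log p=o(\sqrt n)$ and $\log^3p/n^{1-8/\nu}\to\infty$. The last condition is automatic for $\nu<8$. Then at every fixed level the WYDG test rejects with probability tending to one.*

These laws violate (1), so there is no conflict with the theorems of WYDG. The proof shows that the observation with the largest radius dominates $T_n$ and drives $\hat a$ to zero. This suggests removing the radii first.

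Suppose that, besides $X_1,\dots,X_n$, we have set aside $n_0$ pilot observations $X_i'$. Fix a set $A$ of $m$ coordinates, and let $\hat V$ be Tyler's estimator on these coordinates:
$$\hat V=\frac m{n_0}\sum_{i=1}^{n_0}\frac{X'_{iA}X_{iA}'^\top}{X_{iA}'^\top\hat V^{-1}X'_{iA}} .\tag{2}$$
A solution exists and is unique up to scale if $n_0>m$ and any $m$ of the vectors are linearly independent (Kent and Tyler, 1988). Let $\tilde X$ be the $n\times p$ matrix with rows
$$\tilde X_i=X_i/(X_{iA}^\top\hat V^{-1}X_{iA})^{1/2}.$$

Fix a smooth even function $\phi$ with $0\le\phi(x)\le x^4$, equal to $x^4$ on $[-1,1]$ and constant outside $[-2,2]$. Put
$$\epsilon=\min\{1,\sqrt{\log p/n}\},\qquad b=\epsilon^{-1/8},\qquad \psi(x)=b^4\phi(x/b).$$
The capped kurtosis of $y\in\mathbb R^n\setminus\{0\}$ is $k(y)=P_n\psi(\sqrt n\,y/|y|)$. For a matrix $Y$ with columns $y_1,\dots,y_p$, set
$$T(Y)=\sqrt n\big\{\max_jk(y_j)-\min_jk(y_j)\big\}.$$
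Our statistic is $T(\tilde X)$. Without the cap it would be $T_n$ computed from the normalized sample. We impose two conditions.

**(A.1)** $\xi>0$ almost surely, $\Sigma_{jj}>0$ for all $j$, and $\Sigma_{AA}$ is nonsingular.

**(A.2)** $\sqrt n\le m\le n$, $n_0\ge2m$, and the number $B$ of rotations is at most $n$.

A suitable $A$ exists whenever $\operatorname{rank}\Sigma\ge m$. Almost surely, the first $m$ linearly independent columns of the pilot sample provide one.

Under $H_0$, write $U_i=Z_i/|Z_i|$ with $Z_i$ standard normal. Then $X_i$ is a positive multiple of $Y_i=\Sigma^{1/2}Z_i$. Let $Y$ be the unobserved Gaussian matrix with rows $Y_i$, and put
$$\rho=\sqrt{\frac{\log n\,\log p}{m}}+\frac{\sqrt n\,\log n}{m}.$$

**Theorem 2.1.** *Assume $H_0$, (A.1) and (A.2). Let $O_0=I_n$, and let $O_1,\dots,O_B$ be Haar orthogonal $n\times n$ matrices, independent of each other and of the data. Then*
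$$\mathbb P\Big(\max_{0\le r\le B}|T(O_r\tilde X)-T(O_rY)|>C\rho\Big)\le C/n,$$
*where $C$ depends only on $\phi$.*

**Remark.** The proof does not need $\hat V$ to be consistent, so we do not use accuracy bounds such as those of Franks and Moitra (2020). The quadratic form defining the radius only has to have effective rank of order $m$. This follows from a deterministic inequality, which also applies under alternatives.

**Lemma 2.1.** *Let $z_1,\dots,z_{n_0}\in\mathbb R^m$ be nonzero. Let $M$ be positive definite, with $\operatorname{tr}M=1$ and $M^{-1}=\frac m{n_0}\sum_iz_iz_i^\top/(z_i^\top Mz_i)$. Put $S=n_0^{-1}\sum_iz_iz_i^\top$ and $\iota=\min_{|v|=1}n_0^{-1}\sum_i|v^\top z_i|$. Then $\|M\|\le\|S\|/(m\iota^2)$.*

## 3. Rotation test procedure and its validity

### 3.1 Random rotations

Choose $B$ so that $\alpha(B+1)$ is an integer, and choose $\tau\ge0$.

> **Algorithm 1.**
> 1. Compute $\hat V$ from the pilot sample and form $\tilde X$.
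> 2. Draw $O_1,\dots,O_B$ and independent standard normal variables $e_0,\dots,e_B$.
> 3. Let $\hat c$ be the $\alpha(B+1)$-th largest of $T(O_r\tilde X)+\tau e_r$, $1\le r\le B$.
> 4. Reject if $T(\tilde X)+\tau e_0>\hat c$.

The choice $\tau=0$ gives the ordinary rotation test. Multiplying the observations by arbitrary positive numbers does not change the decision.

### 3.2 The validity of the rotation procedure

For $\tau=0$ we use the correlation condition of WYDG.

**(A.3)** $|r_{jl}|\le r_0<1$ for all $j\ne l$.

**Theorem 3.1.** *Assume $H_0$, (A.1) and (A.2).*

*(a) If $\tau>0$, then $|\mathbb P(\text{reject})-\alpha|\le C(\rho/\tau+1/n)$.*

*(b) If (A.3) holds, then for every $\tau\ge0$, $|\mathbb P(\text{reject})-\alpha|\le C(\rho\sqrt{\log p}+1/n)$.*

*The constant depends only on $\phi$ and, in (b), on $r_0$.*

For a concrete choice, take
$$m=\lceil n/\sqrt{\log n}\rceil,\qquad n_0=\lceil2m\log\log n\rceil,\qquad\tau=\sqrt{\log p}/\log n.\tag{3}$$
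Then $n_0=o(n)$, and $p\ge m$ gives $\rho\le C\log n\sqrt{\log p/n}$. The next statement follows at once.

**Corollary 3.1.** *Under $H_0$ and (A.1), with (3) and $B\le n$, the size error is at most $Cn^{-1/2}\log^2n$ for every $p$, $\Sigma$ and radial law. If (A.3) holds and $\tau$ is replaced by zero, it is at most $Cn^{-1/2}\log n\log p$.*

Part (b) rests on an analogue of the inequality of Nazarov (2003) for the rotation distribution.

**Lemma 3.1.** *For each $r_1<1$ there are $\epsilon_0,C>0$ with the following property. Let $p\ge\sqrt n$ and $\epsilon\le\epsilon_0$. Let $Y$ be a fixed $n\times p$ matrix whose normalized columns satisfy $|u_j^\top u_l|\le r_1$ for $j\ne l$, and let $O$ be Haar. Then for all $t\in\mathbb R$ and $h>0$,*
$$\mathbb P\{t\le T(OY)\le t+h\}\le C\big(h\sqrt{\log p}+1/n\big).$$

The idea of obtaining anti-concentration from the convexity of the maximum, without normal approximation, comes from the treatment of independent sums in arXiv:2612.19649 (Lemma 3.1 there). Here the coordinates are nonlinear functions on a compact group, and we use its Laplacian. The lemma also extends the admissible dimension within the WYDG model.

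**Proposition 3.1.** *Assume $H_0$, (1), (A.3) and $\Sigma_{jj}>0$ for all $j$. If $p\ge n^3$ and $\log p=o(n)$, then Algorithm 1 with $\tau=0$, applied to the raw data in place of $\tilde X$, has asymptotic size $\alpha$. No pilot sample or rank condition is needed.*

### 3.3 Power analysis

Consider alternatives $X=wY$, where $w>0$ is arbitrary and may depend on $Y$. The vector $Y$ is centered, with covariance $\Sigma$ and marginal kurtoses $\kappa_j$. Let $\mathcal H(K,\Delta_0)$ consist of the laws satisfying the following conditions.

**(C.1)** $\Sigma_{jj}>0$ for all $j$, and $Y_A$ has a Lebesgue density.

**(C.2)** $\|Y^\top QY-\operatorname{tr}(Q\Sigma)\|_{L_8}\le K\{\operatorname{tr}(Q\Sigma Q\Sigma)\}^{1/2}$ for every positive semidefinite $Q$.

**(C.3)** $\Delta:=\max_j\kappa_j-\min_j\kappa_j\ge\Delta_0$.

Condition (C.2) holds for every linear image of independent standardized variables with bounded sixteenth moments (Bai and Silverstein, 2010, Lemma B.26).

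**Theorem 3.2.** *Fix $\gamma\in(0,1)$ and $K$. Assume (A.2), and let*
$$\log p=o(n),\quad m\log p/n\to\infty,\quad m=o(n_0),\quad n_0=o(n),\quad\tau=o(\sqrt{\log p}).$$
*The conditions on $m,n_0,\tau$ hold for (3). Put $\Delta_*=\sqrt{192\log p/n}$.*

*(a) The power of Algorithm 1 tends to one uniformly over $\mathcal H(K,(1+\gamma)\Delta_*)$.*

*(b) If $K$ exceeds an absolute constant, every sequence of tests $\varphi_n$ based on all $n+n_0$ observations satisfies*
$$\limsup_n\Big\{\inf_{P\in\mathcal H(K,(1-\gamma)\Delta_*)}\mathbb E_P\varphi_n-\mathbb E_{N(0,I_p)}\varphi_n\Big\}\le0 .$$

**Remark.** The lower bound uses only $w\equiv1$ and $\Sigma=I_p$. Thus ignorance of the radii and of $\Sigma$ does not change the minimax constant, and neither does the perturbation $\tau$. For comparison, WYDG require $\Delta\gg(\mathbb E\max_jX_{1j}^{16})^{1/4}\sqrt{\log p/n}$, which has order $\log^2p\cdot\Delta_*$ for independent coordinates with Gaussian tails. They do not assume (C.2), so neither class of alternatives contains the other.

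## 4. Discussion

After radial normalization, the kurtosis range can be calibrated for every radial law and is minimax with the exact constant. The pilot sample is asymptotically negligible, but (3) is designed for the theory, and we have not studied finite-sample tuning numerically.

Three cases remain open for general radial laws: an unknown center, scatter matrices of low rank, and the unperturbed test when $\log p$ lies between about $\sqrt n$ and $n$. In the last range our coupling error exceeds the scale $(\log p)^{-1/2}$ controlled by Lemma 3.1, so a comparison of distributions would have to replace the coupling.

## Appendix A: Proof of Proposition 2.1

Write $X_{ij}=w_iZ_{ij}$, with independent standard normal $Z_{ij}$ and $w_i^2=(\nu-2)/\chi^2_\nu$. Put
$$\ell=2\log p,\qquad W=\max_iw_i,\qquad V^2=\sum_iw_i^8,\qquad\Lambda=W^4\ell^2.$$
The tail of $w_i$ is asymptotic to $cx^{-\nu}$. Hence $W/n^{1/\nu}$ and its reciprocal are $O_{\mathbb P}(1)$. Also $\sum_iw_i^q$ is $O_{\mathbb P}(n)$ for $q<\nu$ and $O_{\mathbb P}(n^{q/\nu})$ for $q>\nu$. The assumptions therefore give
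$$\sqrt\ell\,(V+\sqrt n)=o_{\mathbb P}(\Lambda),\qquad\sqrt{\ell n}+\ell W^2=o_{\mathbb P}(n\wedge\Lambda).\tag{4}$$

For $s\in\{1,2\}$ and independent centered $\zeta_i$ with $\mathbb E\exp(c|\zeta_i|^{1/s})\le2$, we have
$$\Big\|\sum_ic_i\zeta_i\Big\|_{L_q}\le C\Big\{\sqrt q\,\Big(\sum_ic_i^2\Big)^{1/2}+q^s\max_i|c_i|\Big\},\qquad q\ge2\tag{5}$$
(Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). With $q=\ell$, the right side also bounds in probability the maximum of $p^2$ such sums. Conditioning on $w$, we obtain
$$\|\hat\Sigma-I\|_{\max}=o_{\mathbb P}(1),\qquad\max_j|\hat\omega_j-24|=o_{\mathbb P}(1),\qquad\max_j\hat\kappa_j=O_{\mathbb P}(1+\Lambda/n).$$

*The statistic.* Let $w_{i^*}=W$, and let $j^*$ maximize $|Z_{i^*j}|$ over $j\ge2$. Then $Z_{i^*j^*}^2/\ell\to1$ in probability, and the other entries of column $j^*$ remain independent standard normal. By Chebyshev's inequality and (4), the second sample moments of columns $1$ and $j^*$ both equal $P_nw^2+o_{\mathbb P}(\Lambda/n)$, and both tend to one. Their fourth sample moments are $3P_nw^4+o_{\mathbb P}(\Lambda/n)$ and $3P_nw^4+(1+o_{\mathbb P}(1))\Lambda/n$. Hence
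$$T_n\ge(1+o_{\mathbb P}(1))\Lambda/\sqrt n .$$

*The bootstrap.* Bounding a maximum by an $\ell_q$ norm with $q>\nu$ gives $\max_i|e_i|w_i^{2s}=O_{\mathbb P}(W^{2s})$ for $s=1,2$. Apply (5) conditionally on $(w,e)$ to get
$$\max_j\Big|\sum_ie_iX_{ij}^4\Big|=O_{\mathbb P}(\Lambda),\qquad\max_j\Big|\sum_ie_iX_{ij}^2\Big|+\Big|\sum_ie_i\Big|=O_{\mathbb P}(\sqrt{\ell n}+\ell W^2).$$
By (4) and the bound on $\hat\kappa_j$, we have $\max_j|G_j|=O_{\mathbb P}(\Lambda/\sqrt n)$. By Markov's inequality, the same bound holds for any fixed conditional or Monte Carlo quantile of the range of $G$.

*The factor.* Let $\hat h_j=(\hat h_{ij})_{i\le n}$. With probability tending to one,
$$\frac1p\sum_j|\hat h_j|^2\le\frac Cp\sum_j\Big\{\sum_iX_{ij}^8+n\Big(\frac1n\sum_iX_{ij}^4\Big)^3\Big\}.$$
Given $w$, the right side has mean at most $C\{V^2+n(P_nw^4)^3\}$. Therefore $|p^{-1}\sum_j\hat h_j|=O_{\mathbb P}(V+\sqrt n)$ and $n\operatorname{med}_j\hat q_j=O_{\mathbb P}(V^2+n)$. The median is almost surely positive, because each sample variance is a nonzero rational function of the data.

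On the other hand, (4) gives $\hat h_{i^*j^*}+\hat\kappa_{j^*}=(1+o_{\mathbb P}(1))\Lambda$. So $n\hat q_{j^*}\ge c\Lambda^2$ with probability tending to one. Hence $\hat a\to0$ in probability, and the critical value is $o_{\mathbb P}(\Lambda/\sqrt n)$. ∎

## Appendix B: Proofs of Lemma 2.1 and Theorem 2.1

**Proof of Lemma 2.1.** Take a unit top eigenvector $v$ of $M$. By the Cauchy–Schwarz inequality,
$$\iota^2\le\Big(\frac1{n_0}\sum_i\frac{(v^\top z_i)^2}{z_i^\top Mz_i}\Big)\Big(\frac1{n_0}\sum_iz_i^\top Mz_i\Big)=\frac{\operatorname{tr}(MS)}{m\|M\|}\le\frac{\|S\|}{m\|M\|}.\qquad∎$$

From now on $n$ is large and $n\le p^2$. *With high probability* means with probability at least $1-Cp^{-D}$ for any prescribed $D$, with constants depending on $D$. Such events can be intersected over polynomially many indices. We use
$$|\psi^{(s)}(x)|\le C|x|^{4-s}1\{|x|\le2b\}\quad(s=1,2,3),\qquad b^6\epsilon\le1,$$
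and write $\omega(x)=\min(x^4,b^4)$.

On the unit sphere, $k$ agrees with $\bar k(v)=P_n\psi(\sqrt n\,v)$. With $x=\sqrt n\,v$, we have $|\nabla\bar k(v)|^2=P_n\psi'(x)^2$. In particular, $k$ is $Cb^3$-Lipschitz on the sphere.

**Lemma B.1.** *Suppose $|h(x)|+|xh'(x)|\le C\min(1+x^6,b^6)$. Let $g\sim N(0,I_n)$ and $x=\sqrt n\,g/|g|$. With high probability, $P_nh(g)$ and $P_nh(x)$ are both within $C\epsilon$ of $\mathbb Eh(g_1)$.*

*Proof.* If $\epsilon$ exceeds a small constant, then $h$ is bounded and the claim is trivial. Otherwise Bernstein's inequality bounds the first deviation by $C(\epsilon+b^6\epsilon^2)\le C\epsilon$. With high probability, $s=|g|/\sqrt n$ satisfies $|s-1|\le C\epsilon\le1/2$. Then $|h(g_i/s)-h(g_i)|\le C\epsilon\min(1+g_i^6,b^6)$. By Bernstein's inequality again, the average of the last minimum is at most $C$. ∎

**Lemma B.2.** *Let $u,\tilde u$ be fixed unit vectors at angle $\theta$, and let $O$ be Haar. With high probability, $|k(Ou)-k(O\tilde u)|\le C\theta\epsilon$.*

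*Proof.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $v_t$, $0\le t\le\theta$, be the unit-speed geodesic from $Ou$ to $O\tilde u$. Put $I_t=\nabla\bar k(v_t)^\top\dot v_t$, so that the difference is at most $\int_0^\theta|I_t|\,dt$.

For each $t$, $(v_t,\dot v_t)$ is a uniformly distributed orthonormal pair. Lemma B.1 gives $|\nabla\bar k(v_t)|\le C$ with high probability. Given $v_t$, the spherical tail bound then gives $|I_t|\le C\epsilon$ with high probability. By Markov's inequality, with high probability this fails on at most a fraction $\epsilon/b^3\ge p^{-2}$ of $[0,\theta]$. Since always $|I_t|\le Cb^3$, the claim follows. ∎

**Proof of Theorem 2.1.** The procedure is invariant under rescaling of coordinates and observations. We may therefore assume that $\Sigma_{jj}=1$ and that the data, including the pilot sample, are Gaussian. Put $z_i=\Sigma_{AA}^{-1/2}Y_{iA}$ and $M=\Sigma_{AA}^{1/2}\hat V^{-1}\Sigma_{AA}^{1/2}$, and scale $\hat V$ so that $\operatorname{tr}M=1$. Then $\tilde X_i=Y_i/d_i$ with $d_i^2=z_i^\top Mz_i$.

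*Step 1: the radii.* By (2), Lemma 2.1 applies to $M$ and the whitened pilot sample. The min–max inequality of Gordon (1985) gives
$$\mathbb E\iota\ge\sqrt{2/\pi}-\sqrt{m/n_0}>0.09 .$$
By Gaussian concentration, $\iota\ge0.04$ and $\|S\|\le9$ outside an event of probability $2e^{-cn_0}$. We condition on such a pilot sample, so that $\|M\|\le C/m$ and $\operatorname{tr}M^2\le C/m$.

Put $\eta=\sqrt{\log n/m}$. Bernstein's inequality for weighted chi-squares gives $\mathbb P(|d_i^2-1|>C_1\eta)\le2n^{-10}$. Let
$$\delta_i=(d_i^{-1}-1)1\{|d_i^2-1|\le C_1\eta\},$$
so that $|\delta_i|\le C\eta$. Outside an event of probability $2n^{-9}$, column $j$ of $\tilde X$ is $\tilde y_j=((1+\delta_i)Y_{ij})_{i\le n}$. We work with these columns.

The angle between $\tilde y_j$ and $y_j$ is at most $C\eta$. Lemma B.2, applied conditionally on the data, therefore gives with high probability
$$\max_{j\le p,\ 1\le r\le B}|k(O_r\tilde y_j)-k(O_ry_j)|\le C\eta\epsilon .\tag{6}$$

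*Step 2: the bias of an unrotated column.* Let $(\zeta,z,d,\delta)$ denote $(Y_{1j},z_1,d_1,\delta_1)$. The vector $a=\mathbb E(\zeta z)$ satisfies $|a|\le1$, and Gaussian conditioning gives
$$\mathbb E(d^2-1\mid\zeta)=(a^\top Ma)(\zeta^2-1),\qquad a^\top Ma\le C/m.\tag{7}$$
Let $h(x)=x^2$, or $h(x)=\psi(tx)$ with $t\in[1/2,2]$. By Taylor's formula,
$$h((1+\delta)\zeta)-h(\zeta)=\delta\zeta h'(\zeta)+O\{\eta^2(1+\zeta^4)\}.$$
Moreover, $\delta=-(d^2-1)/2+O(\eta^2)$ except on an event of probability $2n^{-10}$. That event contributes $O(n^{-5})$ to the expectation, by the Cauchy–Schwarz inequality. So (7) shows that the difference has mean $O(\eta^2)$.

*Step 3: its fluctuation.* The same difference is bounded by $C\eta\zeta^2$ for the first choice of $h$, and by $C\eta\,\omega(\zeta)$ for the second. Suppose that $\epsilon$ is below a small constant. Bernstein's inequality and $b^4\epsilon\le1$ give, with high probability,
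$$|P_nh(\tilde y_j)-P_nh(y_j)|\le C(\eta\epsilon+\eta^2).\tag{8}$$
Both averages are $Cb^4$-Lipschitz in $t$, so a grid of mesh $n^{-2}$ makes (8) uniform in $t$.

Put $s=|y_j|/\sqrt n$ and $\tilde s=|\tilde y_j|/\sqrt n$. With high probability both lie in $[1/2,2]$, and $P_n\omega(y_j)\le C$. Then
$$|k(\tilde y_j)-k(y_j)|\le|P_n\psi(\tilde y_j/\tilde s)-P_n\psi(y_j/\tilde s)|+C|\tilde s-s|\,P_n\omega(y_j)\le C(\eta\epsilon+\eta^2),$$
where we used (8) for both choices of $h$. If $\epsilon$ exceeds the small constant, then $b\le C$, and the Lipschitz property of $k$ gives this bound directly.

Take a union bound over $j$ and combine with (6). Since $\sqrt n(\eta\epsilon+\eta^2)\le\rho$, the proof is complete. ∎

## Appendix C: Proofs of Lemma 3.1, Theorem 3.1 and Proposition 3.1

**Proof of Lemma 3.1.** For $a<a'$, let $E_{aa'}$ be the skew matrix with entry $1$ at $(a,a')$, entry $-1$ at $(a',a)$, and zeros elsewhere. Define
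$$\partial_{aa'}f(O)=\frac d{dt}f(e^{tE_{aa'}}O)\Big|_{t=0},\qquad\mathcal Lf=\frac1n\sum_{a<a'}\partial_{aa'}^2f,\qquad\Gamma(f)=\frac1n\sum_{a<a'}(\partial_{aa'}f)^2 .$$
Invariance of Haar measure gives $\mathbb E\mathcal Lf=0$ for smooth $f$. Put $v_j=Ou_j$ and $f_{jl}=\sqrt n\{k(v_j)-k(v_l)\}$ for $j\ne l$. Then $T(OY)=\max_{j\ne l}f_{jl}$.

*Step 1: the Laplacian.* On functions of $v_j$ alone, $n\mathcal L$ is the spherical Laplacian. With $x=\sqrt n\,v_j$, this gives
$$\mathcal L\,k(v_j)=P_n\{\psi''(x)-x\psi'(x)\}+n^{-1}P_n\{x\psi'(x)-x^2\psi''(x)\}.$$
The function $\psi''-x\psi'$ has Gaussian mean zero, by integration by parts. The second term is $O(b^4/n)=O(\epsilon)$. By Lemma B.1, the whole expression is $O(\epsilon)$ with high probability, and it is always $O(b^4)$. Hence
$$\mathbb E\max_{j\ne l}|\mathcal Lf_{jl}|\le C\sqrt{\log p}.\tag{9}$$

*Step 2: the gradient.* Let $g_j$ be the component of $\nabla\bar k(v_j)$ orthogonal to $v_j$. Then $\partial_{aa'}k(v_j)=g_{ja}v_{ja'}-g_{ja'}v_{ja}$, and so
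$$\Gamma(f_{jl})=|g_j|^2+|g_l|^2-2(g_j^\top g_l)(v_j^\top v_l)+2(g_j^\top v_l)(g_l^\top v_j).$$
We have $|g_j|^2=P_n\psi'(x)^2-\{P_nx\psi'(x)\}^2$. As $b\to\infty$, the corresponding Gaussian expression tends to $240-144=96$. For small $\epsilon_0$, Lemma B.1 thus gives $|g_j|^2\ge1$ with high probability.

Given $v_j$, the component of $v_l$ orthogonal to $v_j$ has a uniform direction. So $|g_j^\top v_l|\le C\epsilon|g_j|$ with high probability. It follows that, with high probability,
$$\min_{j\ne l}\Gamma(f_{jl})\ge2(1-r_1-C\epsilon^2)\ge1-r_1 .\tag{10}$$

*Step 3: convexity.* Let $S_\beta=\beta^{-1}\log\sum_{j\ne l}e^{\beta f_{jl}}$, and let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{\beta f_{jl}}$. Differentiation gives
$$\mathcal LS_\beta=\langle\mathcal Lf\rangle+\beta\{\langle\Gamma(f)\rangle-\Gamma(S_\beta)\}.$$
The expression in braces is nonnegative by Jensen's inequality.

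Choose a smooth $F$ with $1\le F'\le2$ and $0\le F''\le1/(3h)$, such that $F''=1/(3h)$ on $[t,t+2h]$. Take $\beta\ge1/h$ so large that $0\le S_\beta-T(OY)\le h$. Since $\beta F'\ge F''$,
$$\mathcal LF(S_\beta)=F'(S_\beta)\mathcal LS_\beta+F''(S_\beta)\Gamma(S_\beta)\ge F''(S_\beta)\langle\Gamma(f)\rangle-2\max_{j\ne l}|\mathcal Lf_{jl}| .$$
The left side has mean zero. Taking expectations and using (9),
$$\frac{1-r_1}{3h}\,\mathbb P\{t\le T(OY)\le t+h\text{ and (10) holds}\}\le C\sqrt{\log p}.$$
Since (10) fails with probability at most $C/n$, the lemma follows. ∎

**Proof of Theorem 3.1.** Put $R_r=T(O_rY)+\tau e_r$, and let $c_0$ be the $\alpha(B+1)$-th largest of $R_1,\dots,R_B$. The law of $Y$ is invariant under left multiplication by orthogonal matrices. Hence the joint law of the $R_r$ is unchanged if $O_0$ is made an independent Haar matrix. In that representation the $R_r$ are i.i.d. given $Y$, so
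$$\mathbb P(R_0>c_0)\le\alpha\le\mathbb P(R_0\ge c_0).$$
Order statistics are 1-Lipschitz in the maximum norm. Theorem 2.1 therefore yields
$$|\mathbb P(\text{reject})-\alpha|\le\mathbb P(|R_0-c_0|\le2C\rho)+C/n.\tag{11}$$

For (a), condition on everything except $e_0$, and use that $\tau e_0$ has density at most $1/\tau$.

For (b), the bound is trivial if $\epsilon$ exceeds a small constant, since then $\rho\sqrt{\log p}\ge c$. Otherwise, with high probability, all uncentered sample correlations of $Y$ are at most $r_1=(1+r_0)/2$ in absolute value. In the representation above, condition on $Y$, $c_0$ and $e_0$, and apply Lemma 3.1 to $O_0$. ∎

**Proof of Proposition 3.1.** Here $X_i=(\xi_i/|Z_i|)Y_i$. By (1) and Chebyshev's inequality, $\max_i|\xi_i/|Z_i|-1|=O_{\mathbb P}(\sqrt{n/p})$. Since $k$ is $Cb^3$-Lipschitz on the sphere and $b^3\le n^{3/16}$,
$$\sup_O|T(OX)-T(OY)|=O_{\mathbb P}(n^{19/16}p^{-1/2})=o_{\mathbb P}\{(\log p)^{-1/2}\}.$$
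The argument for Theorem 3.1(b) now applies, with this bound in place of Theorem 2.1. ∎

## Appendix D: Proof of Theorem 3.2

**Part (a).** Take any sequence of laws in the class. We may assume $w\equiv1$ and $\Sigma_{jj}=1$. Note that $\epsilon\to0$, $b\to\infty$ and $n^{-1/2}=o(\epsilon)$.

*Step 1: the critical value.* Whatever the data, a rotated nonzero column has a uniform direction. Its capped kurtosis thus has the law of $P_n\psi(g/s)$, with $g\sim N(0,I_n)$ and $s^2=P_ng^2$. With high probability,
$$s^2-1=O(\epsilon),\qquad P_n\,g\psi'(g)=12+o(1),\qquad P_n\omega(g)\le C.$$
Taylor expansion in $1/s$ then gives
$$P_n\psi(g/s)=P_n\{\psi(g)-6(g^2-1)\}+o(\epsilon).$$
The summands have variance $24+o(1)$ and satisfy Bernstein's moment condition with scale $Cb^4=o(1/\epsilon)$. Hence, with probability $1-O(p^{-1-\gamma})$,
$$|P_n\psi(g/s)-\mathbb E\psi(g_1)|\le\{\sqrt{48(1+\gamma)}+o(1)\}\,\epsilon .$$
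Since $\sqrt{1+\gamma}<1+\gamma/2$ and $\tau=o(\sqrt{\log p})$, a union bound over columns shows that each $T(O_r\tilde X)+\tau e_r$ exceeds $(1+\gamma/2)\sqrt n\Delta_*$ with probability $o(1)$. By Markov's inequality for the number of exceedances, $\hat c\le(1+\gamma/2)\sqrt n\Delta_*$ with probability tending to one.

*Step 2: the radii.* Define $z$, $M$ and $d_i$ as in Appendix B. Condition (C.2) with $Q$ of rank one gives $\sup_{|v|=1}\mathbb E(v^\top z)^{16}\le C$ and $\max_j\mathbb EY_j^{16}\le C$. Hölder's inequality then gives $\inf_{|v|=1}\mathbb E|v^\top z|\ge c$. By symmetrization and contraction, $\iota\ge c-O_{\mathbb P}(\sqrt{m/n_0})$.

Tikhomirov (2018, Corollary 2) shows that centered isotropic vectors in $\mathbb R^m$ whose marginals have a bounded moment of order greater than four satisfy, for $n_0\ge2m$,
$$\|S-I\|\le C\big(\max_i|z_i|^2/n_0+\sqrt{m/n_0}\big)$$
with probability at least $1-1/m$. By (C.2), $\operatorname{var}|z|^2\le Cm$, so the maximum over the pilot sample is $m+O_{\mathbb P}(\sqrt{n_0m})$. Lemma 2.1 now gives $\|M\|\le C/m$ with probability tending to one.

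Given such a pilot sample, (C.2) yields $\|d_i^2-1\|_{L_8}\le Cm^{-1/2}$. Hence $\max_i|d_i^2-1|\le1/2$ outside an event of probability $Cn/m^4=o(1)$.

*Step 3: the statistic.* Fix a coordinate $j$, with original column $y$ and normalized column $\tilde y$. For $s=1,2$,
$$|P_n\tilde y^{2s}-P_ny^{2s}|\le\frac Cn\sum_i|d_i^2-1|\,y_i^{2s}=O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(\epsilon).$$
Also $P_ny^{2s}=\mathbb EY_j^{2s}+O_{\mathbb P}(n^{-1/2})$. So the sample kurtosis of $\tilde y$ is $\kappa_j+o_{\mathbb P}(\epsilon)$. With probability tending to one, capping changes it by at most
$$CP_n\big(y^41\{|y|>cb\}\big)=O_{\mathbb P}(b^{-12})=O_{\mathbb P}(\epsilon^{3/2}).$$
Apply this to the two coordinates with the largest and smallest $\kappa_j$. We get
$$T(\tilde X)+\tau e_0\ge\sqrt n\,\Delta-o_{\mathbb P}(\sqrt{\log p}),$$
which together with Step 1 proves (a).

**Part (b).** We use the sparse-mixture argument familiar from Ingster (1997) and Donoho and Jin (2004). Let $Z\sim N(0,1)$. Approximating $(x^4-6x^2+3)/\sqrt{24}$ in $L_2$, choose a bounded even function $h$ with
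$$\mathbb Eh(Z)=\mathbb EZ^2h(Z)=0,\qquad\mathbb Eh(Z)^2=1,\qquad c_h:=\mathbb EZ^4h(Z)>\sqrt{24(1-\gamma)} .$$
Put $a=(1-\gamma)\Delta_*/(2c_h)$ and $N=n+n_0$. Then $a\to0$, and $Na^2\le2(1-\gamma)\log p$ for large $n$.

Split the coordinates into two halves and choose one coordinate uniformly from each. Give them densities $1+ah$ and $1-ah$ relative to $N(0,1)$. Let all coordinates be independent, with the others standard normal, and let $w\equiv1$. Each resulting law has $\Delta=(1-\gamma)\Delta_*$ and satisfies (C.1), as well as (C.2) with an absolute constant.

The likelihood ratio of the mixture to the standard normal sample is $\bar L_+\bar L_-$. Here $\bar L_\pm$ averages, over the corresponding half, the independent mean-one variables $L_j=\prod_{i\le N}\{1\pm ah(X_{ij})\}$. A Taylor expansion gives
$$\mathbb EL_j^{1+\gamma}=\big\{1+\tfrac12\gamma(1+\gamma)a^2(1+o(1))\big\}^N\le p^{\gamma(1-\gamma^2)+o(1)} .$$
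By the inequality of von Bahr and Esseen (1965),
$$\mathbb E|\bar L_\pm-1|^{1+\gamma}\le Cp^{-\gamma}\,\mathbb EL_j^{1+\gamma}\to0 .$$
The two factors are independent, so $\mathbb E|\bar L_+\bar L_--1|\to0$. The mixture thus approaches the null law in total variation, which proves (b). ∎
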